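# Ranking before Saturation: The Welfare Cost of Popularity Bias and Its Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

When users respond to both quality and popularity, a recommender may be unable to tell the two apart. Tennenholtz et al. (2023) showed that its welfare regret can then grow linearly. We ask for the *slope* of this growth, and how it depends on which items lend popularity to which. Suppose a selection raises the popularity bias of the selected item, and of its out-neighbors in a graph $G$, by at most $\alpha$. We determine the minimax slope up to factors independent of $\alpha$ and $G$. If quality is linear in well-conditioned features, the slope is $\min\{(\alpha/a)^{1/3},a^{-1/2}\}$, where $a$ is the size of the largest induced acyclic subgraph. If qualities are unrelated and $G$ is undirected, it is $\min\{1,(\alpha\Gamma)^{1/3}\}$, where $\Gamma$ is a form of degeneracy weighted by the lengths of a prefix code. The previous lower bound was exponentially small in $1/\alpha$. We also show that good exploration is intractable. On a family of problems where regret close to $T^{2/3}$ is attainable and planning is easy, every efficient ranker has almost linear regret unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

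## 1 Introduction

A recommender system learns about an item by watching users select it. Those selections also make the item popular, and popularity changes how later users respond. Each observation therefore makes the next one harder to interpret.

Tennenholtz et al. [17] formalized this with a choice model in which quality, position and a saturating popularity bias add up. They proved that every ranker has linear regret in general. They also gave a $\tilde O(\sqrt T)$ bound under a variability assumption that separates quality features from popularity features. Their algorithm discards all observations made before saturation.

Without variability, the discarded observations can be the only evidence about quality, and it is unclear how much they are worth. The impossibility proof in [17] gives a slope proportional to $e^{-52/\alpha}$ for increments of size $\alpha$. At the default value in their simulations, this factor is $e^{-2600}$. Their model also lets the selection of one item raise the popularity of another, though their bounds do not depend on these cross terms. We show that such *spillovers* determine the slope.

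We make three contributions. First, we find the slope for linear qualities and every directed spillover graph (Sections 4.1 and 4.2). Second, we show that approaching this slope is NP-hard, and we give an efficient ranker that needs no knowledge of the graph and pays according to the average increment (Section 4.3). Third, we find the slope for unrelated qualities and every undirected graph (Section 4.4). Its lower bound extracts a prefix code from any ranker with small regret. None of the results uses the variability assumption.

## 2 How Popularity Consumes Information

We first describe the two mechanisms informally.

### 2.1 Self-Amplification

After saturation, selections reveal only the sum of quality and popularity. Quality must be read from the first $n$ selections, with noise about $n^{-1/2}$ and bias up to $\alpha n$. The best compromise has error about $\alpha^{1/3}$, and the ranker keeps paying for this error in every later round.

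### 2.2 Spillover

A film draws attention to its sequel, and a song to the rest of its album. Testing one item can thus spoil another that has never been shown. If items share parameters, the ranker should look for many items that can be tested in sequence without spoiling one another. If they do not, it must test them all, and must decide in which order and for how long.

## 3 Problem Definition

We use the model of [17], with qualities, caps and increments that do not depend on an item's position or on the rest of the slate.

### 3.1 Setup

The corpus $\mathcal D$ has $K\ge M+1$ items. At time $t$, a user $u_t$ is drawn independently from a fixed distribution. The ranker observes $u_t$ and shows a slate $s_t=(I_{1,t},\dots,I_{M,t})$ of distinct items. It then observes the selection $c_t$, which is one of these items or $\emptyset$. For $y\in\mathbb R^M$, let
$$z_i(y)=\frac{e^{y_i}}{1+\sum_j e^{y_j}},\qquad z_0(y)=\frac1{1+\sum_j e^{y_j}}.$$
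On $[-3,3]^M$, all these probabilities are at least $c_0=1/(500M)$.

### 3.2 User Choice Model

Item $I$ has quality $q(u,I)\in[-1,1]$ and popularity cap $b(u,I)\in[0,1]$. Its accumulated popularity is
$$P_t(I)=\sum_{k<t}\alpha_k(I,c_k),$$
where the increments are nonnegative and $\alpha_k(I,\emptyset)=0$. Given a rank bias $\kappa\in[-1,1]^M$, the disposition at position $i$ is
$$\delta_{t,i}=q(u_t,I_{i,t})+\min\{P_t(I_{i,t}),\,b(u_t,I_{i,t})\}+\kappa_i .$$
The user selects position $i$ with probability $z_i(\delta_t)$.

### 3.3 Optimality Criterion

The value of a ranker is the expected total quality of the items selected in $T$ rounds. Its regret $\mathrm{Reg}(T)$ is its shortfall from the optimal dynamic ranker that knows the instance. The *slope* of a class of instances is
$$\limsup_{T\to\infty}\ \frac1T\ \inf_{\text{rankers}}\ \sup_{\text{instances}}\ \mathrm{Reg}(T).$$

### 3.4 Additional Modeling Assumptions

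Let $G$ be a directed graph on $\mathcal D$ without loops. Let $N[I]$ consist of $I$ and the items with an arc to $I$. An undirected edge stands for two opposite arcs.

**Assumption 1 (Spillover Graph).** For some $0<\alpha_{\min}\le\alpha/2\le1/2$, all increments satisfy $\alpha_k(I,J)\le\alpha\mathbf 1\{J\in N[I]\}$ and $\alpha_k(I,I)\ge\alpha_{\min}$.

We combine this with one of two models of quality.

**Assumption 2 (Linear Model).** We have $q=x_q(u,I)^\top\theta$ and $b=x_p(u,I)^\top\phi$. All four vectors have norm at most one, and $(\theta,\phi)$ has dimension at most $d$. For every item, the smallest eigenvalue of $\mathbb E_u[x_qx_q^\top]$ is at least $\lambda$. Here $d\ge4$ and $0<\lambda\le1/2$.

This allows $x_p=x_q$, in which case the variability assumption of [17] fails.

**Assumption 3 (Tabular Model).** There is one user type, and the values $q(I)$ and $b(I)$ are arbitrary within their ranges.

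Unless stated otherwise, the ranker knows $T,\kappa,G,\alpha,\alpha_{\min},\lambda$ and the features. It does not know the qualities, caps or increments. Constants $c,C>0$, including those hidden in asymptotic notation, depend only on $M$ and, in the linear model, on $\lambda$.

## 4 The Slope of the Regret

### 4.1 A Finite Information Budget

Call item $I$ *$\varepsilon$-fresh* if fewer than $\varepsilon/\alpha$ earlier selections lie in $N[I]$. Such an item has $P_t(I)<\varepsilon$. Let $a=a(G)$ be the largest size of a vertex set that induces no directed cycle. For undirected graphs, this is the independence number.

**Lemma 1.** *The maximum number of selections of $\varepsilon$-fresh items in any selection sequence is exactly $a\lceil\varepsilon/\alpha\rceil$.*

*Proof.* Let $k=\lceil\varepsilon/\alpha\rceil$. A fresh selection of $I$ has at most $k-1$ predecessors in $N[I]$. We can therefore color the fresh selections greedily with $k$ colors, giving each a color unused by these predecessors. Within a color, the items are distinct and no arc leads from an earlier item to a later one. So each color is used at most $a$ times.

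Conversely, order a largest acyclic set so that no arc leads forward, and select each of its items $k$ times in turn. ∎

Resolving a quality difference $\varepsilon$ takes about $\varepsilon^{-2}$ fresh selections. Comparing this with Lemma 1 leads to
$$\varepsilon_G=\min\{(\alpha/a)^{1/3},\ a^{-1/2}\}.$$

**Theorem 1 (Lower Bound).** *For every $G$ and $\alpha$, there are two linear instances with the same increments and with $x_p=x_q\in\mathbb R^2$ such that, for every $T$, every ranker has regret at least $c\,\varepsilon_GT$ on one of them.*

The proof is in Appendix A. Since the increments agree, revealing them does not help the ranker.

### 4.2 The Probing Ranker

The following ranker estimates quality before saturation, and the sum $f=q+b$ after it.

> **Algorithm 1: Probing Ranker**
>
> 1. **Probe.** Show a list of slates chosen in advance. Compute an estimate $\hat q$ as if there were no popularity bias.
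> 2. **Saturate.** While some item has fewer than $\lceil1/\alpha_{\min}\rceil$ selections, show it.
> 3. **Calibrate.** Compute an estimate $\hat f$ from further rounds.
> 4. **Commit.** Show each user the slate maximizing $\sum_i\hat q_i\,z_i(\hat f+\kappa)$, where $\hat q$ and $\hat f$ are evaluated on that user and slate.

In the linear model, order a largest acyclic set as in Lemma 1 and cut it into $\lfloor a/M\rfloor$ slates of consecutive items. Probe with each slate for $\lceil\varepsilon_G/\alpha\rceil$ rounds. If $a<M$, use one arbitrary slate. Both estimates are obtained by maximum likelihood, as specified in Appendix B.

**Theorem 2 (Upper Bound).** *In the linear model, the Probing Ranker satisfies*
$$\mathrm{Reg}(T)\le C\Big(\varepsilon_GT+\frac K{\alpha_{\min}}+d\,T^{2/3}\sqrt{\log 2T}\Big).$$
*Hence the slope is $\Theta(\varepsilon_G)$.*

Along a sequence of growing corpora with fixed $\alpha$, the slope therefore vanishes if and only if $a(G)\to\infty$.

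### 4.3 The Complexity of Exploration

The ranker above uses a largest acyclic set. The next result shows that no other method avoids this computational difficulty (see Appendix C).

**Theorem 3 (Hardness).** *Fix $\eta\in(0,1/4)$. Consider the linear model with $M=1$, $\kappa=0$, $d=4$, $\lambda=\alpha_{\min}=1/2$, $\alpha=1$ and $T=\lceil K^{3/2}\rceil$, on undirected graphs with $a(G)\ge K^{1-\eta}$. For large $K$, regret $O(T^{(2+\eta)/3})$ is attainable. If a randomized ranker, given $G$, guarantees regret at most $T^{1-\eta}$ for all large $K$ in time polynomial in $K$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Planning in these problems is easy. A ranker that knows $(\theta,\phi)$ and always shows the item with the best saturated welfare has regret $O(K)=O(T^{2/3})$, by Lemma 5.

Efficient rankers can still do well when spillover is small on average. Let
$$\bar\alpha=K^{-2}\sum_{I,J}\sup_k\alpha_k(I,J).$$

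**Theorem 4 (Unknown Spillover).** *In the linear model, there is a ranker that knows neither $G$ nor $\alpha$, uses only convex optimization and enumeration of slates, and satisfies the bound of Theorem 2 with $\varepsilon_G$ replaced by $\big(\bar\alpha\log(K/\alpha_{\min})\big)^{1/3}$.*

The proof is in Appendix D. On a disjoint union of equal cliques, $\bar\alpha\le\alpha/a$. There the bound matches Theorem 1, up to the logarithm, whenever $\alpha^2a\le1$.

### 4.4 Items without Features

In the tabular model, testing one item says nothing about the quality of another, and a different graph parameter appears. For undirected $G$, define the *coding degeneracy*
$$\Gamma(G)=\min_{\ell,\ \preceq}\ \max_{I}\sum_{J\in N[I],\ J\preceq I}\ell_J .$$
The minimum is over linear orders $\preceq$ of $\mathcal D$ and positive integers $\ell_J$ with $\sum_J2^{-\ell_J}\le1$. In words, we order the items and give them prefix-free binary names. Each item then pays for its own name and for those of its earlier neighbors.

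**Theorem 5 (Tabular Slope).** *Let $G$ be undirected and let $\varepsilon_\Gamma=\min\{1,(\alpha\Gamma(G))^{1/3}\}$. In the tabular model,*
$$c\,\varepsilon_\Gamma T-\frac{CK}{\alpha_{\min}}\ \le\ \inf_{\text{rankers}}\ \sup_{\text{instances}}\mathrm{Reg}(T)\ \le\ C\varepsilon_\Gamma T+\frac{CK}{\alpha_{\min}} .$$

The upper bound probes each item for a time proportional to its code length. One might hope to do better adaptively, since elimination methods remove the $\log K$ factor from approximate best-arm identification [3]. That fails here. Before saturation, the best item can be indistinguishable from many decoys, so the ranker must test all of them carefully.

The lower bound, in Appendix E, makes this precise. The test lengths of a good ranker must satisfy Kraft's inequality after rescaling, and they must also fit into the spillover budget of every subgraph.

## 5 Examples

The table gives the order of the slope. The linear column assumes $\alpha\le K^{-1/2}$, and tabular entries are capped at one.

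| Spillover graph | Linear model | Tabular model |
|---|---|---|
| No edges, or any forest | $(\alpha/K)^{1/3}$ | $(\alpha\log K)^{1/3}$ |
| Disjoint cliques of size $k$ | $(\alpha k/K)^{1/3}$ | $(\alpha k\log K)^{1/3}$ |
| Complete bipartite, with $h\le K/2$ hubs on one side | $(\alpha/K)^{1/3}$ | $(\alpha(h\log 2h+\log K))^{1/3}$ |

To check the last column, note that $\log_2K\le\Gamma\le(D+1)\lceil\log_2K\rceil$, where $D$ is the usual degeneracy. At most $\sqrt K$ items have $\ell_J\le\frac12\log_2K$. In a $\Delta$-regular graph with $K\ge16$, these items meet at most half the edges, so averaging gives $\Gamma=\Theta((\Delta+1)\log K)$. In the last row, put the hubs first and give them half the code space. The matching lower bound follows from $\Gamma\ge\log_2K$ and the $h$-regular subgraph on $2h$ vertices.

For two items and one slot, the setting of the impossibility proof in [17], the slope is $\Theta(\alpha^{1/3})$.

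## 6 Related Work

**Popularity bias and self-reinforcement.** The closest work is [17]. We take from it the model, the idea of two instances that agree after saturation, and the counting argument behind Lemma 5. Shah et al. [15] study bandits with self-reinforcing arrivals, and Maldonado et al. [9] study market shares under social influence and position bias. Ye et al. [18] allow choices to affect other items in a logit model. Their effects decay over time, and they obtain sublinear regret up to planning error. We know of no earlier characterization of the slope under permanent confounding.

**Graphs in learning and experimentation.** Independence numbers and acyclic subgraphs appear in bandits with feedback graphs [2, 10]. There an arc supplies information, whereas here it destroys information. Kandiros et al. [6] describe the minimax risk of network experiments through independent sets of a conflict graph. Ohayon et al. [13] use clique hardness for welfare optimization with spillovers among creators. Their result concerns optimization in a known model, while Theorem 3 concerns learning. The definition of $\Gamma$ resembles the adjacency labels of Kannan et al. [7], and our proof uses smallest-last ordering [11].

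**Statistical tools.** The cube root is the familiar rate for estimating a Lipschitz function at a point [16]. Theorem 4 uses Lepski's method [8]. Calibration uses uncertainty sampling as in [19], with the elliptical potential argument of [1]. Our changes of measure follow [4].

## 7 Conclusion

We determined how much welfare is lost per round when saturation hides quality. The answer depends on acyclic subgraphs when items share parameters, and on coding degeneracy when they do not. In the first case, the best rate can be computationally out of reach.

Our analysis has limitations. We did not optimize the constants, their dependence on $M$ and $\lambda$, or the sublinear terms. The tabular lower bound uses negative qualities and unknown increments, both of which [17] allows. The tabular slope for directed graphs remains open. For weighted spillovers, the quadratic form of Motzkin and Straus [12] is a natural candidate to replace the independence number.

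## A Proof of Theorem 1

Lemmas 4–6, used throughout the proofs, are in Appendix F. Put $c_1=c_0/64$.

Fix the increments and a function $\chi(u,I)\in\{-1,0,1\}$ that is nonconstant in $I$ for every $u$. Call $I$ *active* if $\chi(u,I)\ne0$ for some $u$. For $0<\varepsilon\le c_1$ and $\sigma=\pm1$, let instance $\sigma$ have
$$q=\sigma\varepsilon\chi,\qquad b=\varepsilon-\sigma\varepsilon\chi .$$

**Lemma 2.** *Suppose every selection sequence contains at most $n$ selections of active items with $P_t(I)<2\varepsilon$, and $8\varepsilon^2n\le1$. Then every ranker has $\mathrm{Reg}_++\mathrm{Reg}_-\ge c_0\varepsilon T/8$.*

*Proof.* Apart from rank bias, the disposition is $\min\{\sigma\varepsilon\chi+P_t,\varepsilon\}\in[-\varepsilon,\varepsilon]$. Let $h(u,s)=\sum_i\chi(u,I_i)z_i(\kappa)$. By Lemma 4(a), the expected quality gained in a round is within $2\varepsilon^2$ of $\sigma\varepsilon h(u_t,s_t)$. Hence
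$$\mathrm{Reg}_\sigma\ge\varepsilon\,\mathbb E_\sigma X_\sigma-4\varepsilon^2T,\qquad X_\sigma=\sum_t\Big(\max_s\sigma h(u_t,s)-\sigma h(u_t,s_t)\Big)\ge0.$$
Since $K\ge M+1$, each user has two slates that differ only in the top item and have different values of $\chi$ there. Thus $X_++X_-\ge c_0T$. Define
$$\mathrm{err}=\mathbb P_+(X_+\ge c_0T/2)+\mathbb P_-(X_+<c_0T/2).$$
Without using the hypothesis on $n$, we obtain
$$\mathrm{Reg}_++\mathrm{Reg}_-\ \ge\ \tfrac12c_0\varepsilon T\cdot\mathrm{err}-8\varepsilon^2T. \tag{1}$$

After a given history, the two dispositions differ only at active items with $P_t<2\varepsilon$, and there by at most $2\varepsilon$. By Lemma 4(c), a round contributes to the KL divergence at most $4\varepsilon^2$ times the probability of selecting such an item. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le4\varepsilon^2n\le1/2$. Pinsker's inequality gives $\mathrm{err}\ge1/2$, and (1) proves the claim. ∎

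To prove the theorem, let $\alpha_k(I,J)=\alpha\mathbf 1\{J\in N[I]\}$ and let $u$ be uniform on $\{-1,1\}$. Set $\chi(u,I)=u$ for one item and $\chi(u,I)=-u$ for all others. The two instances satisfy Assumption 2 with
$$x_q=x_p=(1,\chi)/\sqrt2,\qquad\theta=\sqrt2\,(0,\sigma\varepsilon),\qquad\phi=\sqrt2\,(\varepsilon,-\sigma\varepsilon).$$
Take $\varepsilon=c_1\varepsilon_G$. By Lemma 1 we may use $n=a\lceil2\varepsilon/\alpha\rceil$, and
$$8\varepsilon^2n\le16a\varepsilon^3/\alpha+8a\varepsilon^2\le16c_1^3+8c_1^2\le1 .$$
Lemma 2 completes the proof. ∎

## B Proof of Theorem 2

Consider a logit negative log-likelihood with features $x_{i,t}$ and offset $\kappa$. Suppose it is minimized over a convex set that contains the true parameter and keeps all dispositions in $[-3,3]$. Let $e$ be the estimation error and $g$ the gradient at the true parameter. Taylor's theorem and Lemma 4(b) give
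$$\frac{c_0^2}2\sum_{t,i}(x_{i,t}^\top e)^2\le|g^\top e|. \tag{2}$$

**Probing.** Let $\hat\theta_n$ maximize, over the unit ball, the likelihood of the first $n$ rounds in the model without popularity. Let $\beta_n=\frac1n\sum_{t\le n}\max_iP_t(I_{i,t})$.

**Lemma 3.** *Suppose the slates are chosen in advance, possibly at random. There is a constant $C_1$ such that, for every $y\ge1$, with probability at least $1-4e^{-y}$,*
$$\|\hat\theta_n-\theta\|\le C_1\big(\sqrt{y/n}+\beta_n\big).$$

*Proof.* Condition on the slates. Write $x_{i,t}=x_q(u_t,I_{i,t})$, and let $q_t$ be the vector of displayed qualities. Then
$$g=\sum_{t,i}\big(z_i(q_t+\kappa)-\mathbf 1\{c_t=I_{i,t}\}\big)x_{i,t}.$$
Replacing $z_i(q_t+\kappa)$ by $z_i(\delta_t)$ changes $g$ by at most $2n\beta_n$ in norm. What remains is a martingale with increments of norm at most $2$. The centered matrices $x_{1,t}x_{1,t}^\top-\mathbb E[x_{1,t}x_{1,t}^\top]$ are independent and have Frobenius norm at most $2$. By Lemma 6, with the stated probability, both the martingale and the sum of these matrices have norm at most $\sqrt{8ny}$.

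If $\sqrt{8ny}\le n\lambda/2$, then (2) gives $c_0^2n\lambda\|e\|/4\le\sqrt{8ny}+2n\beta_n$. Otherwise $y/n>\lambda^2/32$, and the claim follows from $\|e\|\le2$. ∎

Let $k=\lceil\varepsilon_G/\alpha\rceil$. In the schedule of Section 4.2, no arc leads from an earlier slate to a later one, so $\beta_n\le\alpha(k-1)<\varepsilon_G$. The length of the schedule satisfies
$$\frac1{2M\varepsilon_G^2}\le\frac{ak}{2M}\le n\le ak\le\frac{2K}\alpha .$$
Integrating Lemma 3 gives $\mathbb E\|\hat\theta_n-\theta\|\le C\varepsilon_G$. We set $\hat q=x_q^\top\hat\theta_n$.

**Calibration.** Write $x=(x_q,x_p)$ and $\psi=(\theta,\phi)$, so that $f=x^\top\psi$. Use $m=\lceil T^{2/3}\rceil$ rounds, indexed from one, and let
$$V_t=\mathrm{Id}+\sum_{r<t}\sum_ix_{i,r}x_{i,r}^\top,\qquad V=V_{m+1}.$$
Put on top an item maximizing $\|x(u_t,I)\|_{V_t^{-1}}$, and fill the other slots by a fixed rule. Let $\hat\psi$ be the maximum likelihood estimate over the product of the two unit balls, and set $\hat f=x^\top\hat\psi$.

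Given the calibration users, the slates are fixed, the selections are independent, and the model is correctly specified. The conditional expectation of $gg^\top$ is therefore at most $V$, so $\mathbb E\|g\|_{V^{-1}}^2\le d$. By (2) and $\|e\|^2\le8$,
$$\|e\|_V^2\le8+2c_0^{-2}\|g\|_{V^{-1}}\|e\|_V,$$
and hence $\mathbb E\|e\|_V^2\le Cd$.

Next, $V\succeq V_t$, and $u_t$ is independent of $V_t$. For a new user $u$, this gives
$$\mathbb E\max_I\|x(u,I)\|^2_{V^{-1}}\le\frac1m\,\mathbb E\sum_t\|x_{1,t}\|_{V_t^{-1}}^2\le\frac2m\,\mathbb E\log\det V\le\frac{2d\log(1+2Mm)}m .$$
The middle step uses $\det V_{t+1}\ge(1+\|x_{1,t}\|^2_{V_t^{-1}})\det V_t$ and $v\le2\log(1+v)$ on $[0,2]$. By Cauchy–Schwarz,
$$\mathbb E\max_I|\hat f(u,I)-f(u,I)|\le Cd\sqrt{\log(2m)/m}.$$

**Regret.** By Lemma 5(a), the first three phases last at most $CK/\alpha_{\min}+m$ rounds in expectation, and each such round has gap at most $2$. Lemma 5(c) bounds the expected gap of a later round by $C(\varepsilon_G+d\sqrt{\log(2m)/m})$. Lemma 5(b) completes the proof. ∎

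## C Proof of Theorem 3

The first claim follows from Theorem 2, since $\varepsilon_G\le K^{-(1-\eta)/2}$.

For the second, we use the following result of Håstad and Zuckerman [5, 20]. For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $K$-vertex graphs with independence number at least $K^{1-\eta}$ from those with independence number at most $K^\eta$.

Given a graph, form the two linear instances of Appendix A, with a rational $\varepsilon$ between $\frac12c_1K^{-\eta/2}$ and $c_1K^{-\eta/2}$. Run the proposed ranker on them, switching to a fixed slate if it exceeds its time bound.

If $a\le K^\eta$, the hypothesis of Lemma 2 holds with $n=a$, and its proof gives $\mathrm{err}\ge1/2$. If $a\ge K^{1-\eta}$, then (1) and the regret guarantee give
$$\mathrm{err}\le C(T^{-\eta}/\varepsilon+\varepsilon)=O(K^{-\eta/2}).$$
A run can be simulated in polynomial time, to total variation error $1/100$, by computing each selection probability to within $1/(100T)$. The statistic $X_+$ is computable from the run. A constant number of runs therefore distinguishes the two cases with probability at least $2/3$ for all large $K$. ∎

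## D Proof of Theorem 4

Only the probing phase changes. Put $B=K/\alpha_{\min}$, $L=\lceil\log_2B\rceil$ and $y=2\log B$. Note that $\bar\alpha\ge1/B$. We may assume $\bar\alpha y\le1$, since regret never exceeds $2T$.

Probe with $2^L\le2B$ independent uniform slates. Items in different rounds are then independent and uniform, so $\mathbb E\beta_n\le M^2n\bar\alpha$. For $0\le j\le L$, write $\vartheta_j=\hat\theta_{2^j}$ and $r_j=\sqrt{y/2^j}$. Use the estimate $\vartheta_{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ such that
$$\|\vartheta_j-\vartheta_i\|\le4C_1r_i\quad\text{for all }i\le j.$$

Lemma 3 holds for all $L+1$ sample sizes, except with probability at most $4(L+1)/B^2\le C\bar\alpha$. Work on this event. Let $j_0$ be the largest $j$ such that $\beta_{2^i}\le r_i$ for all $i\le j$. It exists because $\beta_1=0$. Then $\hat\jmath\ge j_0$, and so $\|\vartheta_{\hat\jmath}-\theta\|\le6C_1r_{j_0}$.

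Fix any $j\le L$. Either $j_0\ge j$, or $r_{j_0}=\sqrt2\,r_{j_0+1}<\sqrt2\,\beta_{2^{j_0+1}}$. In both cases $r_{j_0}\le r_j+\sqrt2\sum_{i\le j}\beta_{2^i}$. Taking expectations and including the exceptional event,
$$\mathbb E\|\vartheta_{\hat\jmath}-\theta\|\le C\big(\sqrt{y/2^j}+2^j\bar\alpha\big).$$
Choose $2^j$ within a factor of two of $y^{1/3}\bar\alpha^{-2/3}$, which lies in $[1,B]$. The error is then at most $C(\bar\alpha y)^{1/3}$, and the rest of Appendix B applies. ∎

## E Proof of Theorem 5

### E.1 Upper Bound

We may assume $\varepsilon:=(\alpha\Gamma)^{1/3}\le1$. Fix lengths and an order attaining $\Gamma$. Let $F$ be the last $M$ items, and let $Z=\bigcup_{I\in F}N[I]$. Every item of $Z$ either lies in $F$ or precedes a neighbor in $F$, so $\sum_{J\in Z}\ell_J\le M\Gamma$.

Probe the items of $Z$ first, and then the others in the chosen order. To probe $J$, show it on top for $m_J=\lceil\ell_J/\varepsilon^2\rceil$ rounds, filling the other slots from $F$. In total this takes at most $2K\Gamma/\varepsilon^2\le2K/\alpha$ rounds.

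Probing $Z$ takes at most $2M\Gamma/\varepsilon^2$ rounds. If $J\notin Z$, then $N[J]$ contains no item of $F$. So at most $2\Gamma/\varepsilon^2$ further selections fall in $N[J]$ before the turn of $J$ ends. Every item therefore has $P_t(J)\le2(M+1)\varepsilon$ throughout its turn.

During this turn, let $Y_1$ count the selections of $J$ and $Y_0$ the rounds with no selection. Set $\hat q(J)=\log(Y_1/Y_0)-\kappa_1$, clipped to $[-1,2]$. If either count vanishes, set it to zero. The compensators $\sum_tz_1(\delta_t)$ and $\sum_tz_0(\delta_t)$ are both at least $c_0m_J$. Their log-ratio, minus $\kappa_1$, lies in $[q(J),\,q(J)+2(M+1)\varepsilon]$.

Let $0<v\le3/\varepsilon$. If both counts are within $c_0m_Jv\varepsilon/6$ of their compensators, the estimation error is at most $(2M+2+v)\varepsilon$. Lemma 6 thus gives
$$\mathbb P\big(|\hat q(J)-q(J)|>(2M+2+v)\varepsilon\big)\le4e^{-c\ell_Jv^2}.$$
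For larger $v$, this holds by clipping. Once $cv^2\ge2\log2$, the right side is at most $4\cdot2^{-\ell_J}e^{-cv^2/2}$. Summing over $J$ and integrating gives $\mathbb E\max_J|\hat q(J)-q(J)|\le C\varepsilon$.

Repeating the same schedule after saturation estimates $f$ with the same guarantee. Lemma 5 gives the upper bound.

### E.2 Lower Bound

**Construction.** Fix $0<\varepsilon\le c_0/4$. In this subsection, *fresh* means $2\varepsilon$-fresh. We use three types of item. An item $I$ receives the listed increment from every selection in $N[I]$, and $H$ denotes the number of such selections so far.

| Type | Quality | Increment | Cap | Disposition without rank bias |
|---|---|---|---|---|
| bad | $-\frac12-\varepsilon$ | $\alpha$ | $2\varepsilon$ | $-\frac12+\min\{\alpha H-\varepsilon,\ \varepsilon\}$ |
| decoy | $-\frac12$ | $\alpha/2$ | $2\varepsilon$ | $-\frac12+\min\{\alpha H/2,\ 2\varepsilon\}$ |
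| best | $-\frac12$ | $\alpha/2$ | $\varepsilon$ | $-\frac12+\min\{\alpha H/2,\ \varepsilon\}$ |

A best item behaves exactly like a decoy while it is fresh, and exactly like a bad item afterwards. Its disposition is always within $\varepsilon$ of the disposition it would have if it were bad.

Suppose $J$ is the only best item. We claim that every slate omitting $J$ has gap at least $c_0^2\varepsilon/4$, with the gap and the saturated welfare $w$ defined in Appendix F. Replace the top item by $J$. If that item was bad, the selection probabilities are unchanged and $w$ rises by at least $c_0\varepsilon$. If it was a decoy, its saturated disposition $f_1$ falls by $\varepsilon$. Along this change, $w\ge-(\frac12+\varepsilon)(1-z_0)$, so
$$\frac{\partial w}{\partial f_1}=z_1\big(-\tfrac12-w\big)\le z_1(\varepsilon-z_0/2)\le-c_0^2/4 .$$
This proves the claim.

Let $Q$ be the joint law of types and history when each item is bad or a decoy according to an independent fair coin. Let $Q_J$ be the same law with $J$ made best.

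Suppose that a ranker has expected total gap at most $c_0^2\varepsilon T/128$ on every instance. Let $\hat S$ be the set of items it shows in more than $T/2$ rounds. Then $|\hat S|\le2M$, and Markov's inequality gives $Q_J(J\notin\hat S)\le1/16$.

Let $U_J$ be the number of selections of $J$ made while it is fresh, and define
$$n_J=\min\{n\in\mathbb Z_{\ge0}:\ Q_J(U_J\le n)\ge1/8\}.$$
Note that $n_J\le\lceil2\varepsilon/\alpha\rceil$. We turn these numbers into code lengths and an order.

**Step 1: Kraft's inequality.** Modify $Q_J$ so that $J$ behaves as a best item through its $(n_J+1)$-th selection, and as a bad item afterwards. Call the resulting law $\tilde Q_J$. On a history with $U_J\le n_J$, the switch can occur only after $J$ has ceased to be fresh, when the two types agree. Such histories have the same probability under both laws. Hence
$$\tilde Q_J(J\in\hat S)\ge Q_J(U_J\le n_J,\ J\in\hat S)\ge1/16.$$

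Condition on the other items' types and apply the chain rule with Lemma 4(c). Only rounds before the switch contribute, each at most $\varepsilon^2$ times the probability of selecting $J$. Therefore
$$\mathrm{KL}\big(\tilde Q_J\,\|\,Q(\cdot\mid J\text{ bad})\big)\le\varepsilon^2(n_J+1),$$
where both laws are taken on the history and the other items' types. If an event has probabilities $p$ and $p'$ under two laws, their divergence is at least $p\log(1/p')-\log2$. It follows that
$$Q(J\in\hat S)\ge2^{-17}e^{-16\varepsilon^2(n_J+1)}.$$
Since $|\hat S|\le2M$, summing over $J$ gives
$$\sum_Je^{-16\varepsilon^2n_J}\le C_2:=2^{18}e^{16}M. \tag{3}$$

The lengths $\ell_J=\lceil\log_2C_2+24\varepsilon^2n_J\rceil$ thus satisfy $\sum_J2^{-\ell_J}\le1$. Call $J$ *light* if $\varepsilon^2n_J<1$, and *heavy* otherwise. By (3), there are at most $e^{16}C_2$ light items, so their lengths sum to at most $C$. Heavy items have $\ell_J\le C\varepsilon^2n_J$.

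**Step 2: The order.** The variable $U_J$ has the same law whether $J$ is best or a decoy, because the two processes agree while $J$ is fresh. By the definition of $n_J$,
$$Q(J\text{ is a decoy and }U_J<n_J)\le1/16.$$
Two distinct items are both decoys with probability $1/4$. So for $I\ne J$,
$$Q(U_I\ge n_I,\ U_J\ge n_J)\ge1/8. \tag{4}$$

Let $S$ be any nonempty set of heavy items. Mark the first $\min\{U_J,n_J\}$ fresh selections of each $J\in S$. Count the pairs of marked selections whose items are adjacent, charging each pair to its later member. A fresh selection is charged fewer than $2\varepsilon/\alpha$ times. Taking expectations and using (4),
$$\frac18\sum_{\{I,J\}\text{ an edge within }S}n_In_J\ \le\ \frac{2\varepsilon}\alpha\sum_{I\in S}n_I .$$
Averaging with weights $n_I$, some $I\in S$ has neighbors in $S$ of total weight at most $32\varepsilon/\alpha$. Adding its own weight,
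$$\sum_{J\in N[I]\cap S}n_J\le34\varepsilon/\alpha+1.$$

Start with all heavy items, place such an $I$ last, remove it, and repeat. Put the light items at the front. This order, with the lengths from Step 1, shows that for a constant $C_3$,
$$\Gamma(G)\le C_3\,(1+\varepsilon^3/\alpha). \tag{5}$$

**Step 3: Conclusion.** If $\Gamma>2C_3$, take $\varepsilon=\min\{c_0/4,\ (\alpha\Gamma/(2C_3))^{1/3}\}$. Then (5) fails, so every ranker has expected total gap above $c_0^2\varepsilon T/128$ on some instance. Lemma 5(b) gives the lower bound.

If $\Gamma\le2C_3$, apply Lemma 2 with maximal increments, with $\chi$ the indicator of one item, and with $\varepsilon=c_1\alpha^{1/3}$. We may take $n=\lceil2\varepsilon/\alpha\rceil$, and then $8\varepsilon^2n\le16c_1^3+8c_1^2\le1$. The regret is at least a constant times $\alpha^{1/3}T$, which is of order $\varepsilon_\Gamma T$ in this case. ∎

## F Useful Lemmas

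**Lemma 4 (Softmax).** *Let $z=(z_1,\dots,z_M)$.*

*(a) $\|z(y)-z(y')\|_1\le2\|y-y'\|_\infty$.*

*(b) On $[-3,3]^M$, we have $c_0^2\,\mathrm{Id}\preceq\mathrm{diag}(z)-zz^\top\preceq\mathrm{Id}$.*

*(c) If $\|y-y'\|_\infty\le1$, the selection laws $p_y$ and $p_{y'}$ satisfy $\mathrm{KL}(p_y\|p_{y'})\le\sum_iz_i(y)(y_i-y_i')^2$.*

*Proof.* The matrix in (b) is the Jacobian of $z$. It maps $v$ to the vector with entries $z_i(v_i-z^\top v)$, which gives (a). Cauchy–Schwarz gives $(z^\top v)^2\le(1-z_0)\sum_iz_iv_i^2$, which gives (b).

For (c), draw an outcome from $p_y$. Let $\Delta=y_i'-y_i$ if position $i$ is selected, and $\Delta=0$ if nothing is selected. The divergence equals
$$\log\mathbb Ee^\Delta-\mathbb E\Delta\le\mathbb E(e^\Delta-1-\Delta)\le\mathbb E\Delta^2. \qquad ∎$$

Define the saturated welfare and the gap of a slate by
$$w(u,s)=\sum_iq(u,I_i)\,z_i\big(f(u,s)+\kappa\big),\qquad\mathrm{gap}(u,s)=\max_{s'}w(u,s')-w(u,s),$$
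where $f(u,s)$ is the vector of values $f(u,I_i)$.

**Lemma 5 (Saturation).**

*(a) Under any ranker, the expected number of rounds showing an item with fewer than $\lceil1/\alpha_{\min}\rceil$ selections is at most $CK/\alpha_{\min}$.*

*(b) Every ranker satisfies $\big|\mathrm{Reg}(T)-\mathbb E\sum_t\mathrm{gap}(u_t,s_t)\big|\le CK/\alpha_{\min}$.*

*(c) For each user, the slate chosen in Step 4 of Algorithm 1 has gap at most $2\max_I|\hat q-q|+4\max_I|\hat f-f|$.*

*Proof.* In each round counted in (a), such an item is selected with probability at least $c_0$. There are at most $K\lceil1/\alpha_{\min}\rceil$ such selections, which proves (a).

In every other round, all displayed items are saturated. The value of any ranker is therefore within $CK/\alpha_{\min}$ of $\mathbb E\sum_tw(u_t,s_t)$. Applying this to the given ranker, the optimal ranker, and the ranker that always maximizes $w$ proves (b).

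By Lemma 4(a), the estimated welfare of every slate is within $\max_I|\hat q-q|+2\max_I|\hat f-f|$ of $w$. This proves (c). ∎

**Lemma 6 (Pinelis [14, Theorem 3.5]).** *Let $S_n$ be a martingale in a Euclidean space, started at zero, with increments of norm at most $2$. Then $\mathbb P(\|S_n\|\ge r)\le2e^{-r^2/(8n)}$ for all $r>0$.*
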